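# Separating Mean Clusters from Covariance Clusters in Global-local Mixtures: Identifiability and Iterated-Logarithm Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture models for functional data often cluster both the signal and the error covariance. The global-local model of Yao and Kundu (2024) does so with independent Dirichlet processes, one for each wavelet resolution and one for the covariance. A difference between two units can then be charged either to their means or to their covariances. We ask whether the data can separate these explanations, and at what cost. We show that the clusters at every resolution are always identifiable, with no condition on their number or on the covariance distribution. In contrast, learning them can be extraordinarily slow. With bounded parameters and at most $k$ clusters per resolution, the minimax Wasserstein rate is $n^{-1/2}$ for $k=1$, $(\log n)^{-1/2}$ for $k=2$, and $(\log\log n)^{-1/2}$ for every $k\ge3$. We also find a sharp detection boundary. For $p<1/4$, three clusters at $-\mu,0,\mu$ with weights $p,1-2p,p$ become distinguishable from one cluster at $\mu^2\log\log n=4\Delta\operatorname{arccosh}\{(1-2p)/(2p)\}$, where $\Delta$ is the length of the interval of admissible error variances. A single latent factor in the errors produces all of the slow rates.

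## 1 Introduction

Bayesian clustering of functions commonly places a discrete random measure on basis coefficients. The measure may act on all coefficients together (Ray and Mallick, 2006), or memberships may vary from one coefficient to another (Dunson, 2009; Suarez and Ghosal, 2016). Yao and Kundu (2024) introduced an intermediate model, the fPDPM, with one Dirichlet process (DP) per wavelet resolution. A further, independent DP generates a low-rank error covariance for each unit. Their theory addresses the density of the observations. The clusters, however, are features of the mixing measures, which a density need not determine.

Earlier work on recovering such measures follows two main lines. The first treats Gaussian mixtures through a joint mixing measure for means and covariances. With $k$ components in total, the minimax rates are polynomial. They are $n^{-1/(4k-2)}$ for a known variance (Heinrich and Kahn, 2018; Wu and Yang, 2020), $n^{-1/(4k)}$ for an unknown common variance (Wu and Yang, 2020), and $n^{-1/(8k-4)}$ for component-specific covariances with weights bounded below (Nguyen, Le, Rinaldo and Ho, 2026). With an unrestricted mixing measure, identifiability fails (Teicher, 1960; Nguyen and Nguyen, 2026). The second line treats finitely many shifts of an unknown symmetric error density. It gives identifiability conditions for two or three components, and root-$n$ estimators at regular configurations (Bordes et al., 2006; Hunter et al., 2007; Butucea and Vandekerkhove, 2014).

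Neither line covers the fPDPM. Its covariance distribution has no fixed number of atoms, but its coefficients are discrete and independent of the covariance. Three questions follow: (1) whether these two properties identify the clusters; (2) how quickly the clusters can be estimated; and (3) how large, or how far away, a cluster must be before correlated errors can no longer imitate it.

Our objective is to answer all three. Discreteness and independence suffice for identifiability, but only because a harmonic series diverges. A variance mixture can reproduce the complex zeros of the signal's characteristic function one conjugate pair at a time. For three symmetric clusters with a dominant center, the $m$th pair uses a range of variances of length proportional to $\mu^2/m$. No bounded range accommodates all pairs. It does accommodate exponentially many in $1/\mu^2$, and the remaining discrepancy is doubly exponentially small. We prove an inequality for the zeros of Laplace transforms which shows that this construction is optimal, including the constant in the top exponent.

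Section 2 gives the model, the results and a comparison with related work. Section 3 describes procedures attaining the bounds and the consequences for posterior inference. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Basis Expansion and Product Mixture

Let $L=2^{J+1}$ be fixed. For $j=0,\dots,J$, let $\Psi_j$ be the $L\times2^j$ matrix of wavelets at resolution $j$, so that the columns of $[\Psi_0,\dots,\Psi_J]$ are orthonormal. We observe independent vectors

$$y_i=\sum_{j=0}^J\Psi_j\beta_{ij}+\epsilon_i,\qquad \epsilon_i=\Sigma_i^{1/2}z_i,\qquad i=1,\dots,n,\tag{1}$$

where $\beta_{ij}\sim P_j$, $\Sigma_i\sim P_\Sigma$ and $z_i\sim N_L(0,I)$ are mutually independent. Write $\Theta=(P_0,\dots,P_J,P_\Sigma)$, and let $F_\Theta$ be the law of $y_i$. The fPDPM assigns independent DP priors to the components of $\Theta$, with $\Sigma_i$ either unstructured or of the form $\Lambda_i\Lambda_i^{\mathsf T}+\sigma_i^2I$. Each $P_j$ is then almost surely *discrete*, meaning that it is carried by a countable set. Its atoms are the clusters at resolution $j$.

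### 2.2 Parameter Classes and Univariate Reduction

**Parameter classes.** Fix $R>0$ and $0<\underline v<\bar v$, and put $\Delta=\bar v-\underline v$. Call $\Theta$ *bounded* if $\|\beta_{ij}\|\le R$ for all $j$ and $\underline vI\preceq\Sigma_i\preceq\bar vI$, almost surely. Let $\mathcal M_k$ contain the bounded parameters for which every $P_j$ has at most $k$ atoms. We write $W_1$ for the 1-Wasserstein distance and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ may change between displays. They depend only on $J,k,R,\underline v,\bar v$, and on $p_0$ where it appears.

**Univariate reduction.** Let $F_{P,Q}$ be the law of $X+\sqrt VZ$ for independent $X\sim P$, $V\sim Q$ and $Z\sim N(0,1)$. Its characteristic function is

$$\varphi_P(t)\,\mathcal L_Q(t^2/2),\qquad \varphi_P(t)=\mathbb Ee^{itX},\quad \mathcal L_Q(s)=\mathbb Ee^{-sV}.\tag{2}$$

For a unit vector $u\in\mathbb R^{2^j}$, set $\psi=\Psi_ju$. Then $\psi^{\mathsf T}y_i\sim F_{P,Q}$, where $P$ and $Q$ are the laws of $u^{\mathsf T}\beta_{ij}$ and $\psi^{\mathsf T}\Sigma_i\psi$.

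Conversely, any $P$ on $[-R,R]$ and $Q$ on $[\underline v,\bar v]$ define a bounded parameter with one latent factor:

$$\beta_{ij}=X_iu,\qquad \beta_{ij'}=0\ \ (j'\ne j),\qquad \Sigma_i=(V_i-\underline v)\psi\psi^{\mathsf T}+\underline vI.\tag{3}$$

The component of $y_i$ orthogonal to $\psi$ is then independent of $\psi^{\mathsf T}y_i$ and has a fixed law. Hence (3) preserves total variation distances.

### 2.3 Theoretical Results

We begin with identifiability.

**Theorem 2.1.**

(a) *Suppose that $P_j$ and $P_j'$ are discrete for all $j$, and let $P_\Sigma,P_\Sigma'$ be arbitrary laws on positive semidefinite matrices. If $F_\Theta=F_{\Theta'}$, then $P_j=P_j'$ for all $j$, and $\epsilon_i$ has the same law under both parameters.*

(b) *Discreteness cannot be replaced by boundedness. For each $j$ there are bounded $\Theta,\Theta'$ with $F_\Theta=F_{\Theta'}$, $P_j'=\delta_0$ and $P_j=\frac34\delta_0+\frac14G$, where $G$ is symmetric and has no atoms.*

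Part (a) needs no moments and allows the atoms to be dense, as they typically are in a DP draw. The proof is in Section A1.1. The next result gives the statistical cost of this identifiability.

**Theorem 2.2.** *For fixed $k$ and $j$, as $n\to\infty$,*

$$\inf_{\hat P_j}\ \sup_{\Theta\in\mathcal M_k}\mathbb E_\Theta W_1(\hat P_j,P_j)\asymp\begin{cases}n^{-1/2},&k=1,\\ (\log n)^{-1/2},&k=2,\\ (\log\log n)^{-1/2},&k\ge3.\end{cases}$$

*The same rates hold if $P_\Sigma$ is restricted to finitely supported laws, with any number of atoms, on the one-factor matrices $\Lambda\Lambda^{\mathsf T}+\underline vI$.*

The upper bounds assume no separation between atoms and no lower bound on weights. The proof is in Section A1.2.

The lower bounds come from a coefficient that is zero for some units and takes either sign for the others. Fix $j$, a unit vector $u$, $0<\mu\le R$ and $0<p\le1/2$, and consider

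$$H_0:\ P_j=\delta_0,\qquad H_1:\ P_j=p\,\delta_{-\mu u}+(1-2p)\,\delta_0+p\,\delta_{\mu u}.$$

The other components of $\Theta\in\mathcal M_3$ are unknown. Let $\mathcal E_n(\mu,p)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

**Theorem 2.3.**

(a) *If $1/4\le p\le1/2$ and $\mu^2\le\Delta/16$, then*

$$1-Cn\exp(-c/\mu^2)\le\mathcal E_n(\mu,p)\le n^{-1}\exp(C/\mu^2).$$

(b) *Fix $p_0<1/4$. For $p\le p_0$ define*

$$\gamma=\operatorname{arccosh}\frac{1-2p}{2p},\qquad \rho=\frac{\gamma\Delta}{\mu^2}.$$

*Whenever $\rho$ exceeds a constant,*

$$1-Cn\exp\!\big(-c\rho^{-2}e^{4\rho}\big)\le\mathcal E_n(\mu,p)\le n^{-1}\exp\!\big(C\rho^5e^{4\rho}\big).$$

The proof is in Section A1.3. The required sample size thus changes from exponential to doubly exponential when the central cluster holds more than half of the mass. In the latter case it satisfies $\log\log n=4\rho+O(\log\rho)$. Since the bounds are uniform in $\mu$ and $p$, they give two sharp boundaries.

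**Corollary 2.4.** *Let $b>0$.*

(a) *Fix $p<1/4$ and let $\mu_n^2=b/\log\log n$. Then $\mathcal E_n\to0$ if $b>4\gamma\Delta$, and $\mathcal E_n\to1$ if $b<4\gamma\Delta$.*

(b) *Fix $\mu$ and let $p_n=(\log n)^{-b}$. Then $\mathcal E_n\to0$ if $b<\mu^2/(4\Delta)$, and $\mathcal E_n\to1$ if $b>\mu^2/(4\Delta)$.*

Both parts follow by substitution, using $\gamma=\log(1/p)+o(1)$ as $p\to0$. Part (b) shows that the difficulty is not confined to nearby clusters. Two clusters at known, fixed locations can each contain about $n/(\log n)^b$ units and still be undetectable.

**Remark 1.** Correlated errors are responsible for these rates. Suppose that $\Sigma_i=\sigma_i^2I$, as in the independent-error variant of the fPDPM, and let $\phi$ be a unit vector orthogonal to all the wavelets. Then $(\psi^{\mathsf T}y_i)^2-(\phi^{\mathsf T}y_i)^2$ has bounded variance, mean $0$ under $H_0$, and mean $2p\mu^2$ under $H_1$. A sample of size $C(p\mu^2)^{-2}$ suffices.

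### 2.4 Comparison to Related Results

Nguyen and Nguyen (2026) characterize the compact location-scale supports on which all joint mixing measures are identifiable. Such supports must have empty interior. A product of DP draws with continuous base densities has a support with nonempty interior, so Theorem 2.1(a) lies outside that framework. Ritov (2024) discusses independent random means and variances in connection with maximum likelihood. Theorem 2.1(b) shows that the identifiability asserted in part 2 of his Theorem 1, for bounded symmetric locations, cannot hold as stated.

The univariate model (2) with finitely supported $P$ was used for estimation by Xiang, Yao and Seo (2016). Balabdaoui and Butucea (2014) identify any finite number of shifts when the error density is a Pólya frequency function. That class excludes general normal scale mixtures, which need not be log-concave. Symmetry of the errors alone cannot separate $H_0$ from $H_1$, since a symmetric signal can be counted as part of the error. Gassiat, Le Corff and Lehéricy (2022) deconvolve unknown noise when the noise has independent blocks and the signal is dependent. Model (1) has the reverse structure. To our knowledge, the rates for $k\ge2$ and the detection boundaries above are new even in one dimension.

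The proofs borrow several ideas. Lemma A2.1 uses an exponential B-spline (see Unser and Blu, 2005). Lemma A2.3 is a parabolic counterpart of the inequality of Obrechkoff (1923) for polynomials with positive coefficients. Like Eremenko and Fryntov (2014), we argue from the domination of a subharmonic function by its values on the real axis. Lemma A2.4 uses an elementary case of Turán's (1984) method. Its two-atom case uses the symmetry of a difference of independent locations, as in Hunter et al. (2007). The passage from projections to $W_1$ follows Doss et al. (2023).

## 3 Estimation and Posterior Inference

### 3.1 Procedures Attaining the Bounds

**Estimation.** For $k=1$, use the point mass at the sample mean of $\Psi_j^{\mathsf T}y_i$. For $k\ge2$, put $T_n=\{\log n/(4\bar v)\}^{1/2}$ and choose $\hat\Theta\in\mathcal M_k$ minimizing

$$\sup_{\|x\|\le T_n}\Big|\frac1n\sum_{l=1}^ne^{ix^{\mathsf T}y_l}-\int e^{ix^{\mathsf T}y}\,dF_\Theta(y)\Big|\tag{4}$$

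to within $1/n$. Searching a countable set that is dense for this norm makes the choice measurable.

**Testing.** Under $H_1$ with $p<1/4$, the characteristic function of $\psi^{\mathsf T}y_i$ vanishes at the complex frequencies $t_m=\{(2m-1)\pi+i\gamma\}/\mu$, whatever $P_\Sigma$ is. We decide for $H_1$ when

$$\max_{1\le m\le M}\Big|\frac1n\sum_{l=1}^n\exp(it_m\psi^{\mathsf T}y_l)\Big|<\frac\delta2,\tag{5}$$

with $M$ and $\delta$ given in Section A1.3. For $p\ge1/4$, a single real frequency suffices.

### 3.2 Posterior Behavior

Let $\tilde P_j$ denote a posterior draw.

**Corollary 3.1.**

(a) *Consider the fPDPM prior with any concentration parameters and base measures. For prior-almost every $\Theta$, the posterior of $(\tilde P_0,\dots,\tilde P_J)$ is almost surely consistent in the weak topology.*

(b) *For every prior $\Pi$,*

$$\liminf_{n\to\infty}\ \sup_{\Theta\in\mathcal M_3}\mathbb E_\Theta\,\Pi\big\{W_1(\tilde P_j,P_j)\ge c(\log\log n)^{-1/2}\mid y_1,\dots,y_n\big\}\ge\tfrac12.$$

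The proof is in Section A1.4.

## 4 Discussion

The resolution-specific clusters of the fPDPM are well defined as features of the sampling distribution, however flexible the covariance prior is. Their uniform recovery is nevertheless limited to an iterated-logarithm rate once three clusters and one latent factor are allowed. The variance range $\Delta$ enters the top exponent of the sample complexity, so external information about this range is very valuable.

These are worst-case results for fixed $L$. The least favorable signals are symmetric, and the least favorable covariance laws depend on $n$. Many individual parameters will be easier to learn. We have not optimized the dependence of the constants on $k$, and (4) is not claimed to be computationally efficient. We also do not show that the fPDPM posterior attains the minimax rate, or that it is consistent at every finitely supported truth.

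---

# Supplementary Material

## A1 Proof of Theorems

For two univariate pairs $(P,Q)$ and $(P',Q')$, write

$$a=\varphi_P,\qquad b=\varphi_{P'},\qquad h(t)=\log\frac{\mathcal L_{Q'}(t^2/2)}{\mathcal L_Q(t^2/2)},\qquad \nu(t)=\frac{h'(t)}t\quad(t>0).\tag{A1}$$

The function $h$ is even and continuous, with $h(0)=0$. The function $\nu$ is the difference between the means of $Q$ and $Q'$ after tilting by $e^{-vt^2/2}$. Each tilted mean is finite, nonnegative and nonincreasing in $t>0$. Consequently

$$\int_1^\infty|\nu'|<\infty\ \text{ always},\qquad \int_0^\infty|\nu'|\le2\Delta\ \text{ if }Q,Q'\text{ are carried by }[\underline v,\bar v].\tag{A2}$$

If $P$ is symmetric with bounded support, then $\Phi(s)=\varphi_P(\sqrt{2s})$ is entire of order at most $1/2$, and $\Phi(0)=1$. Hadamard's factorization theorem gives

$$\Phi(s)=\prod_z(1-s/z),\qquad \sum_z|z|^{-1}<\infty,\tag{A3}$$

where $z$ runs over the zeros with multiplicity. The zeros are symmetric under conjugation.

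### A1.1 Proof of Theorem 2.1

**Part (a).** Every linear functional of $y_i$ has a law $F_{P,Q}$ with $P$ discrete. By the Cramér–Wold theorem, it suffices to show that $F_{P,Q}=F_{P',Q'}$ implies $(P,Q)=(P',Q')$ for discrete $P,P'$. In the notation (A1), the hypothesis is $a=be^h$.

Choose $\tau_0>0$ with $|a|,|b|\ge1/2$ on $[-\tau_0,\tau_0]$. Suppose that $h(\tau)\ne0$ for some $\tau\in(0,\tau_0]$. Exchanging the pairs if necessary, write $h(\pm\tau)=2\varepsilon>0$.

The functions $a,b$ are uniform limits of trigonometric polynomials, so they are jointly almost periodic (Bohr, 1947). That is, for every $\eta>0$ there is $B$ such that every interval of length $B$ contains a point $t$ with

$$\sup_x\{|a(x+t)-a(x)|+|b(x+t)-b(x)|\}\le\eta.$$

We have $h=\log|a|-\log|b|$ wherever $b\ne0$. For small enough $\eta$, each such $t$ therefore satisfies $h(t\pm\tau)-h(t)\ge\varepsilon$.

Enlarge $B$ so that $B>2\tau+1$, and choose such a point $t_r\in[2rB,(2r+1)B]$ for each $r\ge1$. The intervals $[t_r-\tau,t_r+\tau]$ are disjoint and lie in $[1,\infty)$. By the mean value theorem, $\nu<0$ somewhere in the left half of the $r$th interval, and $\nu\ge\varepsilon/\{\tau(2r+2)B\}$ somewhere in its right half. Thus

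$$\int_1^\infty|\nu'|\ge\sum_{r\ge1}\frac{\varepsilon}{\tau(2r+2)B}=\infty,$$

contradicting (A2). Hence $h=0$ on $[0,\tau_0]$. Analytic continuation and uniqueness of Laplace transforms give $Q=Q'$. Then $a=b$, so $P=P'$.

**Part (b).** Let $G$ be the law of $\sum_{r\ge1}U_r/(2r^2)$, with $U_r$ independent and uniform on $[-1,1]$. It is symmetric, has no atoms, and is carried by $[-1,1]$. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$, for $t=\xi+i\eta$ we have

$$|\varphi_G(t)|\le\exp\big(|\eta|-\lfloor\sqrt{|t|/6}\rfloor\big).$$

Let $\varphi=\frac34+\frac14\varphi_G$. At a zero of $\varphi$ we have $|\varphi_G|=3>e$, so $\eta^2\ge|t|/6$. Also $|\xi|>1$, because $\operatorname{Re}e^{itx}>0$ when $|\xi|,|x|\le1$.

Treating $\xi\ge\eta$ and $\xi<\eta$ separately, zeros in the first quadrant satisfy $\xi\eta^2\ge c|t|^2$. The function $e^{it}\varphi(t)$ is bounded in the upper half-plane. Blaschke's condition therefore gives, over these zeros,

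$$\sum\frac1{\xi\eta}\le C\sum\frac{\eta}{1+|t|^2}<\infty.$$

Let $P$ have characteristic function $\varphi(\mu t)$. The zeros in (A3) form conjugate pairs with imaginary parts $\pm b_m$, where $b_m=\xi_m\eta_m/\mu^2$. Choose $\mu\le R$ so small that $\sum_m\pi/b_m\le\Delta$. Apply Lemma A2.1 to each pair, and put

$$Q=\delta_{\underline v}*K_1*K_2*\cdots,\qquad Q'=\delta_{\underline v}*K_1'*K_2'*\cdots.$$

Both convolutions converge and are carried by $[\underline v,\bar v]$. By (A3), $\Phi\mathcal L_Q=\mathcal L_{Q'}$, so $F_{P,Q}=F_{\delta_0,Q'}$. The embedding (3) completes the proof. ∎

### A1.2 Proof of Theorem 2.2

For $k=1$, the sample mean gives the upper bound. Two normal laws with covariance $\underline vI$ and means $cn^{-1/2}$ apart give the lower bound. Assume from now on that $k\ge2$.

**Upper bounds.** Let $D_n$ be the quantity (4) at the true parameter. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to the 1-Lipschitz functions $\sin x$ and $\cos x-1$. With independent random signs $\varepsilon_l$, this gives

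$$\mathbb ED_n\le CT_n\,\mathbb E\Big\|\frac1n\sum_l\varepsilon_ly_l\Big\|\le CT_nn^{-1/2}.$$

The characteristic functions of $F_{\hat\Theta}$ and $F_\Theta$ differ by at most $2D_n+1/n$ on the ball of radius $T_n$. Outside an event of probability $CT_nn^{-1/4}$, this is at most $n^{-1/4}=e^{-\bar vT_n^2}$.

Off that event, restrict the characteristic functions to the line spanned by $\Psi_ju$ and apply Lemma A2.4. Simultaneously for all unit vectors $u$, the projections of $\hat P_j$ and $P_j$ on $u$ are within $C(\log T_n)^{-1/2}$ in $W_1$. For $k=2$ they are within $C/T_n$.

There is a unit vector $u$ such that $|u^{\mathsf T}(x-x')|\ge c\|x-x'\|$ for all $x,x'$ in the union of the two supports. Indeed, if $u$ is uniform on the sphere and $c=c(j,k)$ is small, each of these at most $4k^2$ inequalities fails with probability less than $1/(4k^2)$. For this $u$, every coupling of the projections lifts to a coupling of $\hat P_j$ and $P_j$ whose cost is at most $1/c$ times as large.

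The exceptional event contributes at most $2RCT_nn^{-1/4}$ to the risk. Since $T_n\asymp\sqrt{\log n}$, both upper bounds follow.

**Lower bounds.** Section A1.3 constructs parameters $\Theta^0\in H_0$ and $\Theta^1\in H_1$ of the form (3), with finitely supported covariance laws. Their measures at resolution $j$ are $2p\mu$ apart in $W_1$.

For $k=2$, take $p=1/2$ and $\mu^2=c/\log n$ with $c$ small. For $k\ge3$, take $p=1/6$ and choose $\mu$ so that $\rho=\log\log n$. In both cases the parameters belong to $\mathcal M_k$, and (A4) or (A5) gives $n\,\mathrm{TV}(F_{\Theta^0},F_{\Theta^1})\to0$. Le Cam's two-point inequality bounds the minimax risk below by $p\mu\{1-o(1)\}$. ∎

### A1.3 Proof of Theorem 2.3

Let $P=p\delta_{-\mu}+(1-2p)\delta_0+p\delta_\mu$, so that $\varphi_P(t)=1-2p+2p\cos\mu t$. By (3), any $Q,Q'$ on $[\underline v,\bar v]$ satisfy

$$\mathcal E_n\ge1-n\,\mathrm{TV}(F_{P,Q},F_{\delta_0,Q'}).$$

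For the upper bounds, put $Y=\psi^{\mathsf T}y_i$.

**Part (a).** All zeros of $\varphi_P$ are real and have modulus at least $\pi/(2\mu)$. Hence the zeros in (A3) are real and exceed $1/\mu^2$, and $\sum1/z=-\Phi'(0)=2p\mu^2\le\mu^2$. Apply Lemma A2.2 with $M=0$, $S=1/(2\mu^2)$, $\lambda=\mu^2$ and $\ell=\Delta/2$. It gives

$$\mathrm{TV}(F_{P,Q},F_{\delta_0,Q'})\le Ce^{-c/\mu^2}.\tag{A4}$$

For the upper bound, let $t_0\in(0,\pi/\mu]$ be a zero of $\varphi_P$. The mean of $e^{it_0Y}$ is zero under $H_1$ and at least $\delta=\exp\{-\bar v\pi^2/(2\mu^2)\}$ under $H_0$. Compare the modulus of its sample mean with $\delta/2$. By Chebyshev's inequality, the total error is at most $8/(n\delta^2)$.

**Part (b), lower bound.** Let $\gamma_0>0$ be the value of $\gamma$ at $p_0$. Then $\gamma_0\le\gamma\le R^2\rho/\Delta$. Since $\varphi_P(t)=2p(\cosh\gamma+\cos\mu t)$, the zeros of $\Phi$ are simple. They are $z_m$ and $\bar z_m$ for $m\ge1$, where

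$$z_m=\frac{\tau_m^2}{2\mu^2},\qquad \tau_m=(2m-1)\pi+i\gamma,\qquad b_m=\operatorname{Im}z_m=\frac{(2m-1)\pi\gamma}{\mu^2}.$$

We apply Lemma A2.2 to the first $M$ pairs, with $c_0=\min(1,\gamma_0)$ and

$$M=\lfloor e^{2\rho-7}\rfloor,\qquad \ell=\frac{\mu^2}\gamma,\qquad S=\frac{c_0M^2}{\gamma\mu^2},\qquad \lambda=\frac{\mu^2}{\pi^2M}.$$

For $m>M$ we have $|z_m|\ge(2m-1)^2\pi^2/(2\mu^2)\ge2S$. The bound $\sum_{m>M}(2m-1)^{-2}\le1/(4M)$ gives $2\sum_{m>M}|z_m|^{-1}\le\lambda$. Next, $16\lambda^2S=16c_0\ell/\pi^4\le\ell$. Finally,

$$\sum_{m\le M}\frac\pi{b_m}+2\ell\le\frac{\mu^2}\gamma\Big(3+\frac12\log2M\Big)\le\frac{\mu^2\rho}\gamma=\Delta.$$

Since $\ell S=c_0M^2/\gamma^2$, the lemma yields

$$\mathrm{TV}(F_{P,Q},F_{\delta_0,Q'})\le C\exp(-c\rho^{-2}e^{4\rho}).\tag{A5}$$

**Part (b), upper bound.** Under $H_0$, write $Y\sim F_{\delta_0,Q}$ and $f(s)=\mathcal L_Q(s/\mu^2)$. This is the Laplace transform of a law on an interval of length $D=\rho/\gamma$ inside $[0,A]$, where $A=\bar v/\mu^2$. Put $\zeta_m=\tau_m^2/2$ and $x_m=\operatorname{Re}\zeta_m$. Then $\mathbb Ee^{it_mY}=f(\zeta_m)$.

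Let $m_0=\lceil\gamma+\gamma_0^{-2}\rceil$. For $m\ge m_0$, let $\mathcal D_m$ be the open disc of radius $\sqrt m$ about $\zeta_m$. These discs lie in the upper half-plane, because $\operatorname{Im}\zeta_m\ge\pi\sqrt m$. They are disjoint, because $x_{m+1}-x_m=4\pi^2m$.

*Step 1: some disc contains no zero of $f$.* Suppose that each $\mathcal D_m$ with $m_0\le m\le M$ contains a zero $\zeta_m^*$. Let $\tau_m^*=\sqrt{2\zeta_m^*}=\xi+i\eta$ be the root in the first quadrant. Then

$$|\tau_m^*-\tau_m|\le\frac{2\sqrt m}{|\tau_m^*+\tau_m|}\le m^{-1/2}.$$

It follows that $2m\le\xi\le2\pi m$ and $\eta\le\gamma+m^{-1/2}\le2\gamma$. The function $H_\omega$ of Lemma A2.3, with $\omega=2\gamma$, therefore satisfies

$$H_{2\gamma}(\zeta_m^*)\ge\frac{2\gamma-\eta}{\xi}-\frac{2\gamma\eta^2}{\xi^3}\ge\frac\gamma{2\pi m}-m^{-3/2}-\gamma^3m^{-3}.$$

Sum over $m$, using $m_0\ge\gamma\ge\gamma_0$, and apply that lemma:

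$$\frac\gamma{2\pi}\log\frac M{m_0}-C\gamma\le\frac{(2\gamma)^2D}{4\pi}=\frac{\gamma\rho}\pi.$$

Thus $\log(M/m_0)\le2\rho+C_1$ for a constant $C_1$. We now fix $M=\lceil m_0e^{2\rho+C_1+1}\rceil\le C\rho e^{2\rho}$. For this choice, some $\mathcal D_m$ with $m_0\le m\le M$ contains no zero.

*Step 2: $f$ is not too small at the center of that disc.* Put $r=\operatorname{Im}\zeta_m+\sqrt m\le4\pi\gamma m$. The disc of radius $r$ about $x_m$ contains $\mathcal D_m$. On this larger disc,

$$U(s)=\log f(x_m)+Ar-\log|f(s)|$$

is nonnegative and superharmonic, with $U(x_m)=Ar$. It is harmonic on $\mathcal D_m$. The area mean value properties on the two discs give $mU(\zeta_m)\le Ar^3$. Since $0<x_m\le2\pi^2m^2$,

$$\log|f(\zeta_m)|\ge-Ax_m-Ar^3/m\ge-CA\gamma^3m^2\ge-C_2\rho^3M^2.$$

*Step 3: the test.* Put $\delta=\exp(-C_2\rho^3M^2)$. We have shown that $\max_{m\le M}|\mathbb Ee^{it_mY}|\ge\delta$ throughout $H_0$. This maximum is zero throughout $H_1$. Under either hypothesis,

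$$\mathbb E|e^{it_mY}|^2=\mathbb Ee^{-2\gamma Y/\mu}\le\exp(2\gamma+2\gamma^2\bar v/\mu^2)\le e^{C\rho^2}.$$

By Chebyshev's inequality and a union bound, the test (5) has total error at most $8Me^{C\rho^2}/(n\delta^2)\le n^{-1}\exp(C\rho^5e^{4\rho})$. ∎

### A1.4 Proof of Corollary 3.1

Part (a) is the martingale argument of Doob (1949). The parameters with discrete $P_0,\dots,P_J$ form a Borel set of prior probability one, and $\Theta\mapsto F_\Theta$ is weakly continuous. Given an open set $O$, split this Borel set according to whether $(P_0,\dots,P_J)\in O$. By Theorem 2.1(a), the images of the two parts are disjoint analytic sets. Lusin's theorem separates them by a Borel set.

Since $F_\Theta$ is almost surely the limit of the empirical distribution, the indicator of $\{(P_0,\dots,P_J)\in O\}$ is almost surely a measurable function of the data sequence. The posterior probability of $O$ therefore converges almost surely to this indicator. Applying this to a countable base proves (a).

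For (b), use the two parameters from the lower bound for $k\ge3$ in Section A1.2. The open $W_1$ balls of radius $p\mu$ about their measures $P_j$ are disjoint. The posterior probabilities of the two complements thus sum to at least one. The two laws of the sample are $o(1)$ apart in total variation, so the corresponding expectations sum to at least $1-o(1)$. ∎

## A2 Additional Lemmas

**Lemma A2.1.** *Let $z=a+ib$ with $a\in\mathbb R$ and $b>0$. There are probability measures $K,K'$ on $[0,\pi/b]$ with $(1-s/z)(1-s/\bar z)\mathcal L_K(s)=\mathcal L_{K'}(s)$.*

*Proof.* Let $K$ have density proportional to $e^{av}\sin bv$. Let $K'$ be proportional to $\delta_0+e^{a\pi/b}\delta_{\pi/b}$. Divide the identity

$$\{(s-a)^2+b^2\}\int_0^{\pi/b}e^{(a-s)v}\sin bv\,dv=b\{1+e^{(a-s)\pi/b}\}$$

by its value at $s=0$. ∎

**Lemma A2.2.** *Let $P$ be symmetric on $[-R,R]$. Split the zeros in (A3) into $M\ge0$ conjugate pairs with imaginary parts $\pm b_m$, where $b_m>0$, and a remaining multiset $\mathcal Z$. Suppose that $S,\lambda,\ell>0$ satisfy*

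$$\inf_{z\in\mathcal Z}|z|\ge2S,\qquad \sum_{z\in\mathcal Z}\frac1{|z|}\le\lambda,\qquad 16\lambda^2S\le\ell,\qquad \sum_{m\le M}\frac\pi{b_m}+2\ell\le\Delta.$$

*Then there are finitely supported $Q,Q'$ on $[\underline v,\bar v]$ with $\mathrm{TV}(F_{P,Q},F_{\delta_0,Q'})\le Ce^{-c\ell S}$.*

*Proof.* Put $q=\sqrt{\ell S}$ and $w=\sqrt{\ell/S}$. Then $\ell/w=Sw=q$ and $\lambda/w\le1/4$. We may assume $q\ge1$. Let $B(s)=\prod_{z\in\mathcal Z}(1-s/z)$, so that $|B(s)|\le e^{\lambda|s|}$. Let $g$ be the $N(0,w^2)$ density and define

$$\tilde g(v)=g(v)\,\mathbb EB(-v/w^2+iZ/w),\qquad Z\sim N(0,1).$$

This function is real by conjugate symmetry. Let $Z'$ be an independent copy of $Z$. For real $s$, Gaussian tilting gives

$$\int e^{-sv}\tilde g(v)\,dv=e^{w^2s^2/2}\,\mathbb EB\{s+(Z'+iZ)/w\}=B(s)\int e^{-sv}g(v)\,dv.\tag{A6}$$

The last step uses the mean value property of $B$ and the rotational invariance of $Z'+iZ$.

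*Positivity.* If $|v|\le\ell$, then $x=-v/w^2\in[-S,S]$. Hence $B(x)>0$, and $|z-x|\ge|z|/2$ for $z\in\mathcal Z$. For every complex $\zeta$,

$$\Big|\frac{B(x+\zeta)}{B(x)}-1\Big|=\Big|\prod_{z\in\mathcal Z}\Big(1-\frac\zeta{z-x}\Big)-1\Big|\le e^{2\lambda|\zeta|}-1.$$

Take $\zeta=iZ/w$. Since $\mathbb Ee^{|Z|/2}<2$, we conclude that $\tilde g>0$ on $[-\ell,\ell]$.

*Truncation.* For all $v$ we have $|\tilde g(v)|\le2g(v)e^{|v|/(4w)}$. For $0\le s\le S/4$, it follows that

$$\int_{|v|>\ell}e^{-sv}(g+|\tilde g|)\,dv\le3\,\mathbb E\big[e^{(1+q)|Z|/4};|Z|>q\big]\le Ce^{-q^2/8}=:\eta.$$

Let $G,G'$ be the normalized restrictions of $g,\tilde g$ to $[-\ell,\ell]$. By (A6) at $s=0$, both normalizing constants are within $\eta$ of one. For $0\le s\le S/4$ we also have $\mathcal L_G(s),\mathcal L_{G'}(s)\le e^{\ell s}$ and $|B(s)|\le e^{q/16}$. In this range, (A6) gives

$$|B(s)\mathcal L_G(s)-\mathcal L_{G'}(s)|\le2\eta\{1+|B(s)|\}e^{\ell s}\le Ce^{-q^2/16}e^{\ell s}.\tag{A7}$$

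*Construction.* Take $K_m,K_m'$ from Lemma A2.1 and set

$$Q=\delta_{\underline v+\ell}*G*K_1*\cdots*K_M,\qquad Q'=\delta_{\underline v+\ell}*G'*K_1'*\cdots*K_M'.$$

Both laws are carried by $[\underline v,\bar v]$, and

$$\Phi\mathcal L_Q-\mathcal L_{Q'}=e^{-(\underline v+\ell)s}\,(B\mathcal L_G-\mathcal L_{G'})\prod_{m\le M}\mathcal L_{K_m'}.$$

By (A7), this difference has modulus at most $Ce^{-q^2/16}e^{-\underline vs}$ on $[0,S/4]$. For $s>S/4$, its modulus is at most $2e^{-\underline vs}$, because $|\Phi(s)|\le1$. Since $\ell\le\Delta/2$, both bounds are at most $Ce^{-cq^2}e^{-\underline vs/2}$.

Fourier inversion with $s=t^2/2$ shows that the two densities differ uniformly by at most $\kappa=Ce^{-cq^2}$. For any $r>0$, their $L_1$ distance is at most $2r\kappa+2(R^2+\bar v)/r^2$. Taking $r=\kappa^{-1/3}$ gives the stated bound.

Finally, $v\mapsto N(0,v)$ is uniformly continuous in total variation on $[\underline v,\bar v]$. Rounding $Q,Q'$ to a sufficiently fine grid at most doubles the bound. ∎

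**Lemma A2.3.** *Let $f$ be the Laplace transform of a probability measure on a compact interval of length $D$. For $\operatorname{Im}s>0$, let $t=\sqrt{2s}$ lie in the first quadrant, and put $H_\omega(s)=\omega\operatorname{Re}(1/t)-\arg t$. Then for every $\omega>0$,*

$$\sum_{f(s)=0,\ \operatorname{Im}s>0}\max\{H_\omega(s),0\}\le\frac{\omega^2D}{4\pi}.$$

*Proof.* Translating the measure does not change the zeros, so assume that it is carried by $[0,D]$. Write $s=x+iy$ and $t=\xi+i\eta$, so that $2x=\xi^2-\eta^2$ and $y=\xi\eta$. Along a vertical line, $dy=|t|^2\,d\eta/\xi$. Moreover $\arg t\ge\sin(\arg t)\cos(\arg t)=\xi\eta/|t|^2$. For every $x$, therefore,

$$\int_0^\infty H_\omega(x+iy)_+\,dy\le\int_0^\infty(\omega-\eta)_+\,d\eta=\frac{\omega^2}2.\tag{A8}$$

For $\varepsilon>0$ and $y\ne0$, define $\chi(x+iy)=\{H_\omega(x+i|y|)-\varepsilon\}_+$. Since $H_\omega\le\omega/\sqrt{2|s|}$, the function $\chi$ is integrable and has bounded support. Since $H_\omega$ is harmonic, $\chi$ is continuous and subharmonic off the real axis.

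For $\kappa>0$, let $U=\frac12\log(|f|^2+\kappa)$. This function is smooth and subharmonic. Let $U_0(x)$ be its restriction to the real axis. The function $f^2+\kappa$ is the Laplace transform of a positive measure on $[0,2D]$, so $U_0$ is convex with $-D\le U_0'\le0$. Since $|f(x+iy)|\le f(x)$, the smooth function

$$d(x+iy)=U_0(x)-U(x+iy)$$

is nonnegative and vanishes on the real axis. In particular, $d=O(y^2)$ and $\nabla d=O(|y|)$ on bounded sets.

Let $\vartheta\ge0$ be smooth, equal to zero on $[-1,1]$ and to one outside $[-2,2]$. Subharmonicity of $\chi$ off the axis gives $\iint\chi\,\nabla^2\{d\,\vartheta(y/r)\}\ge0$ for $r>0$. As $r\downarrow0$, these Laplacians stay uniformly bounded on the support of $\chi$ and converge to $\nabla^2d$ off the axis. Dominated convergence gives $\iint\chi\nabla^2d\ge0$. Together with (A8), this yields

$$\iint\chi\,\nabla^2U\le\iint\chi(x+iy)\,U_0''(x)\,dy\,dx\le\omega^2D.$$

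As $\kappa\downarrow0$, $U\to\log|f|$ locally in $L_1$. The positive measures $\nabla^2U$ therefore converge vaguely to $2\pi$ times the counting measure of the zeros. Off the real axis, $\chi$ is continuous and nonnegative, and the zeros come in conjugate pairs. Lower semicontinuity of the integral gives

$$4\pi\sum_{f(s)=0,\ \operatorname{Im}s>0}\{H_\omega(s)-\varepsilon\}_+\le\omega^2D.$$

Let $\varepsilon\downarrow0$. ∎

**Lemma A2.4.** *Let $P,P'$ have at most $k$ atoms each in $[-R,R]$, and let $Q,Q'$ be carried by $[\underline v,\bar v]$. Suppose that $T$ exceeds a constant, and that the characteristic functions of $F_{P,Q}$ and $F_{P',Q'}$ differ by at most $e^{-\bar vT^2}$ on $[-T,T]$. Then $W_1(P,P')\le C(\log T)^{-1/2}$. If $k=2$, then $W_1(P,P')\le C/T$.*

*Proof.* Use the notation (A1), and put $\delta=e^{-\bar vT^2/2}$. On $[-T,T]$, both $|a-be^h|$ and $|ae^{-h}-b|$ are at most $\delta$. Define $(\tilde a,\tilde b)=(be^h,b)$ where $h\le0$, and $(\tilde a,\tilde b)=(a,ae^{-h})$ where $h>0$. On $[-T,T]$ we then have

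$$\tilde a=\tilde be^h,\qquad |\tilde a|,|\tilde b|\le1,\qquad |a-\tilde a|,\ |b-\tilde b|\le\delta.\tag{A9}$$

Put $N=k^4$. Any sum $q(t)=\sum_{r=1}^Nc_re^{i\lambda_rt}$ with real frequencies satisfies

$$|q(0)|\le\sum_{l=1}^N\binom Nl|q(lt)|\qquad\text{for every real }t.\tag{A10}$$

To see this, write $\prod_r(z-e^{i\lambda_rt})=\sum_ld_lz^l$. Then $\sum_ld_lq(lt)=0$, $|d_0|=1$ and $|d_l|\le\binom Nl$.

*Step 1: a bound on $h''$.* Let $T_1=T/(2N^2)$ and $1\le t\le T_1$. Apply (A10) to $q=ab$, with steps $t$ and $2Nt$. This gives $t_1\in[t,Nt]$ and $t_2\in[2Nt,2N^2t]$ at which $|ab|\ge2^{-N}$. For large $T$, (A9) implies $|h(t_1)|,|h(t_2)|\le(N+1)\log2$.

By Cauchy's mean value theorem, $h(t_2)-h(t_1)=\nu(\xi)(t_2^2-t_1^2)/2$ for some $\xi\in[t_1,t_2]$. Hence $|\nu(\xi)|\le C/t^2$, and

$$|\nu(t)|\le\frac C{t^2}+\int_t^{2N^2t}|\nu'|.$$

Since $h''=\nu+t\nu'$, Fubini's theorem and (A2) give

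$$\int_1^{T_1}|h''(t)|\,\frac{dt}t\le C+2\Delta\log(2N^2)+2\Delta\le C.\tag{A11}$$

*Step 2: transfer to low frequencies.* Fix $0<\tau\le\sqrt T/2$ and put

$$E(t)=a(t+\tau)a(t-\tau)b(t)^2-b(t+\tau)b(t-\tau)a(t)^2.$$

This is an exponential sum with at most $N$ real frequencies, and $E(0)=|a(\tau)|^2-|b(\tau)|^2$.

Let $t\in[\sqrt T,T_1/2]$. Replacing $a,b$ by $\tilde a,\tilde b$ changes $E(t)$ by at most $8\delta$. After this replacement, both products have modulus at most one, and the first equals the second times $\exp\{h(t+\tau)+h(t-\tau)-2h(t)\}$. Therefore

$$|E(t)|\le8\delta+|h(t+\tau)+h(t-\tau)-2h(t)|\le8\delta+\tau\int_{t-\tau}^{t+\tau}|h''|.$$

Using $\tau\le t/2$ and (A11), we obtain

$$\int_{\sqrt T}^{T_1/2}|E(t)|\,\frac{dt}t\le8\delta\log T+C\tau^2.$$

Now integrate (A10) for $q=E$ against $dt/t$ over $[\sqrt T,T_1/(2N)]$. This gives $|E(0)|\le C(\delta+\tau^2/\log T)$.

Since $\tilde a$ is a positive multiple of $\tilde b$, we have $|\tilde a-\tilde b|^2\le\big||\tilde a|^2-|\tilde b|^2\big|$. By (A9),

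$$|a(\tau)-b(\tau)|\le C\Big(\sqrt\delta+\frac{|\tau|}{\sqrt{\log T}}\Big).\tag{A12}$$

This extends to negative $\tau$ by conjugation. It also holds for $|\tau|>\sqrt T/2$, because its left side is at most two.

*Step 3: the Wasserstein distance.* Let $\Gamma$ be the difference of the distribution functions of $P$ and $P'$, so that $W_1(P,P')=\int|\Gamma|$. Its Fourier transform satisfies $|\hat\Gamma(\tau)|=|a(\tau)-b(\tau)|/|\tau|\le2R$. By (A12), $|\hat\Gamma(\tau)|\le C(\log T)^{-1/2}$ for $|\tau|\ge1/T$.

The function $\Gamma$ is constant on each of the at most $2k-1$ intervals between consecutive atoms, and vanishes outside them. For such an interval $I$, let $g_I$ be the symmetric tent function of height one on $I$. Then $\|\hat g_I\|_1=2\pi$ and $\|\hat g_I\|_\infty\le R$. Parseval's identity gives

$$\frac12\int_I|\Gamma|=\Big|\int\Gamma g_I\Big|\le\frac C{\sqrt{\log T}}+\frac{2R^2}{\pi T}.$$

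Summing over $I$ proves the first assertion.

*Step 4: two atoms.* Let $k=2$, and let $W=X-X'$ for independent $X\sim P$ and $X'\sim P'$. Its characteristic function is $a\bar b$. By (A9), on $[-T,T]$,

$$|\mathbb E\sin tW|\le2\delta,\qquad \mathbb E\cos tW\ge-2\delta.\tag{A13}$$

The fifth-degree Taylor polynomial of $\mathbb E\sin tW$ is thus bounded by $C\delta$ for $|t|\le\delta^{1/7}$. Rescaling this interval shows that $|\mathbb EW^r|\le C\delta^{2/7}$ for $r=1,3,5$.

These three moments are polynomials in the atoms and weights, which range over a compact box. Łojasiewicz's inequality states that, on a compact semialgebraic set, the distance to the nonempty zero set of a polynomial is at most a constant times a positive power of its modulus (Bochnak et al., 1998, Corollary 2.6.7). Apply it to the sum of squares of the three moments. Changing the atoms and weights by at most $C\delta^c$ then produces laws $P_\circ,P_\circ'$ for which all three moments vanish. Equivalently, $P_\circ$ and $P_\circ'$ share their cumulants $\kappa_1,\kappa_3,\kappa_5$. It suffices to bound $W_1(P_\circ,P_\circ')$.

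A centered variable $X$ with at most two values and variance $\sigma^2$ satisfies $X^2=zX+\sigma^2$ for some real $z$. It follows that $\kappa_3=z\sigma^2$ and $\kappa_5=\kappa_3(z^2-8\sigma^2)$. If $\kappa_3\ne0$, then

$$\kappa_5/\kappa_3=\kappa_3^2/\sigma^4-8\sigma^2$$

is strictly decreasing in $\sigma^2$. The three cumulants then determine $\sigma^2$, $z$ and the law, so $P_\circ=P_\circ'$.

If $\kappa_3=0$, both laws are symmetric about their common mean. Let $\sigma\ge\sigma'$ be their standard deviations, and put $\omega=\sigma-\sigma'=W_1(P_\circ,P_\circ')$. We may assume $\omega>0$. By (A13), for large $T$,

$$g(t):=\cos\sigma t\,\cos\sigma't\ge-2\delta-CT\delta^c\ge-\tfrac1{16}\qquad\text{on }[0,T].$$

Write $\langle\cdot\rangle$ for the average over $[0,T]$. The product formulas give $|\langle g\rangle|\le1/(\omega T)$ and

$$4g^2=1+\cos2\sigma't+\cos2\sigma t+\tfrac12\cos2\omega t+\tfrac12\cos2(\sigma+\sigma')t.$$

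Since $\sin x/x\ge-1/4$, we obtain $\langle g^2\rangle\ge3/16-1/(4\omega T)$. On the other hand, $(g+\frac1{16})(1-g)\ge0$ gives $\langle g^2\rangle\le1/16+1/(\omega T)$. Hence $\omega\le10/T$. ∎
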